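# Mesh Independence of the Generalized Davidson Algorithm Started from White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the limit under mesh refinement of the generalized Davidson algorithm started from a standard Gaussian vector. We treat the single-vector iteration for symmetric positive definite problems with Weyl-type eigenvalue growth. The preconditioner $M$ is fixed, symmetric, spectrally equivalent, and consistent. The initial iterates converge only to white noise $\xi$, but after exactly $m$ steps the discrete iteration follows the infinite dimensional iteration started from $M^{-m}\xi$. For second order operators in $d$ dimensions, $m=\lfloor (d+6)/4\rfloor$. From that step on, Ritz values and preconditioned residual norms converge. Ordinary residual norms can diverge at every step, even with the exact preconditioner. If the algorithm is restarted at every step, it approximates the smallest eigenvalue to any given accuracy, with any given probability less than one, in a number of iterations that stays bounded as the mesh is refined.

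*Keywords:* Generalized Davidson Algorithm; Mesh Independence; Random Initial Iterate; White Noise

## 1. Introduction

This paper identifies the infinite dimensional iteration that the generalized Davidson algorithm approximates when it is started at random. The question comes from [Kelley et al., 2020]. The theorem there assumes that the initial iterates discretize one function in the domain of the operator, and concludes that Ritz values and residual norms converge as the mesh parameter $h\to0$. The plane wave computation in § 3.3 of the same paper starts from independent $N(0,1)$ coefficients. Such vectors have no limit in the Hilbert space and their Rayleigh quotients diverge, so the theorem does not apply. One might expect each step to damp the noise by a fixed factor, at a total cost of order $\log(1/h)$ iterations. We show that the cost is bounded, and we compute it.

Algorithm 1 has a memory parameter $\ell\in\{0,1,\dots,\infty\}$. The choice $\ell=\infty$ is the unrestarted algorithm, and $\ell=1$ is single-vector LOBPCG [Knyazev, 2001]. The choice $\ell=0$ restarts at every step, as the Davidson code in the plane wave computation does. It is also called preconditioned steepest descent.

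**Algorithm 1** Generalized Davidson Algorithm with Memory $\ell$

For $k=0,1,2,\dots$

1. Scale $u_k$ to unit norm. Set $\lambda_k=(Au_k,u_k)$ and $r_k=Au_k-\lambda_ku_k$.
2. If $r_k=0$, set $u_{k+1}=u_k$.
3. Otherwise let $u_{k+1}$ minimize the Rayleigh quotient on the span of $u_{\max(0,k-\ell)},\dots,u_k$ and $M^{-1}r_k$.

The *preconditioned residual norm* is $\rho_k=(r_k,M^{-1}r_k)^{1/2}$.

Our results hold under Assumption 2.1, which asks for spectral equivalence, a Weyl law, and consistency.

* For every $\ell$, the iteration from white noise is asymptotically the infinite dimensional iteration from $M^{-m}\xi$, delayed by $m$ steps (Theorem 2.1). This new initial iterate depends on the preconditioner and not on $A$.
* The test $\|r_k\|\le\tau\|r_0\|$ of [Kelley et al., 2020] stops by step $m$ on fine meshes, whatever $\tau>0$ is, with probability tending to one. For $M=A$ and $\ell=\infty$, every $\|r_k\|$ diverges as $h\to0$ (Theorem 2.2). A test on $\rho_k$ is mesh-independent (Corollary 2.1).
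* For $\ell=0$, a mesh-independent number of steps approximates the *smallest* eigenvalue to a given accuracy with probability arbitrarily close to one (Theorem 2.3). For $\ell\ge1$ we prove only a positive mesh-independent probability.

The mechanism is visible in $M^{-1}r_k=M^{-1}Au_k-\lambda_kM^{-1}u_k$. While $\lambda_k$ is large, the second term makes the algorithm act on low frequencies like inverse iteration for $M$.

### 1.1. Earlier Results for Random Initial Iterates

The bounds of [Kuczyński and Woźniakowski, 1992] for the Lanczos method contain the logarithm of the dimension. [Tropp, 2022] removes it for polynomially decaying spectra, after a burn-in period. This gives a mesh-independent bound for $M=A$ and $\ell=\infty$, where the search space is a Krylov space of $A^{-1}$. [Kressner et al., 2025] obtain a continuum limit for the randomized SVD with isotropic Gaussian vectors. Both analyses apply a fixed linear map to the noise. With an inexact preconditioner, the Davidson space is not a Krylov space of a fixed operator.

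For inexact preconditioners, the estimates of [Knyazev and Neymeyr, 2003, Neymeyr, 2012] guarantee convergence to the smallest eigenvalue once the Ritz value is below the second. [Alimisis et al., 2024] weaken this, for a variant of preconditioned inverse iteration, to a condition on the initial angle. White noise fails the first condition with probability tending to one. It also fails the second if their distortion angle stays away from $\pi/2$.

The saddle avoidance theorems of [Lee et al., 2019, Muşat and Boumal, 2025] are finite dimensional and use fixed or backtracking steps. Almost sure convergence on each mesh would in any case give no bound uniform in $h$, so we prove it for the limit iteration. That proof uses the two-cycle behavior of steepest descent, found by [Akaike, 1959] and extended to quadratics in Hilbert space by [Pronzato et al., 2006]. It also uses boundary values of perturbation determinants, in the spirit of [Donoghue, 1965].

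The theorems are in § 2. In § 3 we verify the assumptions for plane waves and for a multilevel finite element preconditioner.

## 2. Mesh Independence Theorem for White Noise

Let $H$ be a real separable infinite dimensional Hilbert space. Let $A$ and $M$ be self-adjoint positive definite operators on $H$ with the same form domain. For a sequence $h\to0$, let $A^h$ and $M^h$ be symmetric positive definite on subspaces $H^h\subset H$ of dimension $n=n(h)\to\infty$. Put
$$K=M^{-1},\qquad T=K^{1/2}AK^{1/2},$$
the latter in the sense of forms. Define $K_h$ and $T_h$ in the same way, and extend them by zero to $H$.

**Assumption 2.1.** *There are positive constants $a,b,c,C,p$, independent of $h$, such that*

1. *Stability: $aM^h\le A^h\le bM^h$ and $aM\le A\le bM$.*
2. *Weyl law: the $j$th largest eigenvalue of $K_h$ lies in $[cj^{-p},Cj^{-p}]$ for $1\le j\le n$.*
3. *Consistency: $\|K_h-K\|\to0$, and $T_hx\to Tx$ for each $x\in H$.*

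Below, $c$ and $C$ denote constants that may change from line to line. The operator $K$ is compact, with eigenvalues $\kappa_j\asymp j^{-p}$. The inverses of $T_h$ on $H^h$ converge strongly to $T^{-1}$, so $(A^h)^{-1}=K_h^{1/2}T_h^{-1}K_h^{1/2}\to A^{-1}$ in norm. Hence the eigenvalues $\mu_j^h$ of $A^h$ converge to the eigenvalues $\mu_1\le\mu_2\le\cdots$ of $A$.

The *delay* $m$ is the least integer with
$$p(2m-1)>1.$$
For $p=2/d$ this is $\lfloor(d+6)/4\rfloor$.

Let $\xi$ be Gaussian white noise on $H$, with independent $N(0,1)$ coordinates $\xi_j$ in an eigenbasis of $K$. If $B$ is Hilbert–Schmidt, then $B\xi\in H$ and $\mathbb E\|B\xi\|^2=\|B\|_{HS}^2$. The projection $\xi^h$ of $\xi$ is a standard Gaussian vector in $H^h$. The singular values of $K_h^s-K^s$ tend to zero and are bounded by $Cj^{-ps}$. Therefore
$$K_h^s\xi\to K^s\xi\quad\text{in mean square if }2ps>1.\tag{1}$$

We work with the variable $x=M^{1/2}u$, scaled as convenient. The Rayleigh quotient and the expansion vector become
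$$\lambda(x)=\frac{(Tx,x)}{(Kx,x)},\qquad t(x)=Tx-\lambda(x)Kx,$$
and $\rho^2=\|t\|^2/(Kx,x)=\lambda\|t\|^2/(Tx,x)$. The field $M^{-m}\xi$ becomes
$$g=K^{m-1/2}\xi .$$
Since $\sum\kappa_j^{2m-3}=\infty$, almost surely $g\notin\operatorname{Ran}K$.

Let $W_k$ be the span of $x_{\max(0,k-\ell)},\dots,x_k$. Let $V_0=W_0$ and $V_{k+1}=W_k+\operatorname{span}(t_k)$. Since $x_k$ minimizes $\lambda$ on $V_k\supset W_k$, we have $t_k\perp W_k$.

**Lemma 2.1.** *The following hold for the discrete and the infinite dimensional iterations.*

1. *If $t_k\ne0$ and $s_k=\|t_k\|^2/(b(Tx_k,x_k))$, then $\lambda_{k+1}\le\theta_k\lambda_k$, where $\theta_k=1-\frac12\min(s_k,1)$. The vector $x_{k+1}$ lies outside $W_k$ and is unique up to scaling.*
2. *If moreover $x_{k+1}=y+w$ with $y\in\operatorname{span}(t_k)$ and $w\in W_k$, then $\|w\|\le 2\sqrt{b/a}\,\|y\|/(1-\sqrt{\theta_k})$.*
3. *$\rho_k\to0$, and $\lambda_k$ decreases to an eigenvalue.*

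*Proof.* Drop the index $k$ and let $z=x-t/b$. Then
$$((T-\lambda K)z,z)\le-\frac{\|t\|^2}{b}-\frac{\lambda(Kt,t)}{b^2},\qquad (Kz,z)\le2(Kx,x)+\frac{2(Kt,t)}{b^2},$$
so $\lambda(z)\le\theta\lambda$. The minimizers in $V_{k+1}$, with $0$, form a subspace that meets the hyperplane $W_k$ only in $0$. This proves part 1.

Write $|\cdot|_T$ and $|\cdot|_K$ for the norms defined by $T$ and $K$. Since $y\in V_{k+1}$ and $w\in V_k$,
$$|x_{k+1}|_T\le\lambda_{k+1}^{1/2}(|y|_K+|w|_K)\le|y|_T+\sqrt\theta\,|w|_T\le2|y|_T+\sqrt\theta\,|x_{k+1}|_T .$$
Part 2 follows because $\|w\|\le\|x_{k+1}\|$.

The $\lambda_k$ are bounded away from zero, so $s_k\to0$ and $\rho_k\to0$. The unit iterates $x_k=T^{-1}(t_k+\lambda_kKx_k)$ are then precompact, and their limit points are eigenvectors. □

**Theorem 2.1.** *Let Assumption 2.1 hold and fix $\ell$. Let $\lambda_k^h,u_k^h,\rho_k^h$ come from Algorithm 1 for $A^h,M^h$ started from $\xi^h$. Let $\lambda_j,u_j,\rho_j$ come from Algorithm 1 for $A,M$ started from $M^{-m}\xi$. Then, in probability as $h\to0$,*
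$$\lambda_k^h\to\infty\quad\text{and}\quad\rho_k^h\to\infty\qquad(0\le k<m).\tag{2}$$
*For each $j\ge0$, on the event that $\rho_0,\dots,\rho_{j-1}$ are nonzero, in probability*
$$\lambda^h_{m+j}\to\lambda_j,\qquad\rho^h_{m+j}\to\rho_j,\qquad\min_\pm\|u^h_{m+j}\pm u_j\|\to0.\tag{3}$$

*Proof.* **The first $m-1$ steps.** We show that $x_{m-1}^h$ can be scaled so that
$$K_hx_{m-1}^h\to g\quad\text{in probability.}\tag{4}$$
For $m=1$ this is (1). Let $m\ge2$, so that $p(2m-3)\le1$. We write $O_P$ for bounds in probability.

On $H^h$ put $\hat K=n^pK_h$ and $\hat\lambda=n^{-p}\lambda$, and scale the initial iterate to $\zeta=n^{-1/2}\hat K^{-1/2}\xi^h$. Note that $\|\hat K^{-1/2}\|\le C$. Let $P_J$ project onto $J$ leading eigenvectors of $\hat K$, and let
$$\sigma(s,J)=\frac1n\sum_{j\le J}(n/j)^{ps}.$$
Then $\sigma(s,J)\le C(J/n)^{1-ps}$ if $ps<1$, and always $\sigma(s,n)\le C\max(1,n^{ps-1})\log n$.

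A *word of degree $i$* is a product $B$ of factors $T_h$ and $\hat K$ in which $\hat K$ occurs $i$ times. The squared singular values of a product are weakly majorized by the products of those of its factors (Horn's inequality [Bhatia, 1997]). This gives the first of the bounds
$$\mathbb E\|P_JB\zeta\|^2\le C\sigma(2i,J),\qquad\mathbb E\|\hat K^i\zeta\|^2\le C\sigma(2i-1,n),\tag{5}$$
and the second is immediate. Both remain true with a factor $\hat K^{1/2}$ counted as degree $1/2$.

A random vector has *class $i$* if it is a combination, with $O_P(1)$ coefficients, of $\hat K^i\zeta$ and of a fixed finite list of vectors $B\zeta$ of degree less than $i$. It is *monic* if the coefficient of $\hat K^i\zeta$ is one. We need two facts.

(a) *If $v$ has class $i\le m-2$, then $\|v\|+\|\hat K^{1/2}v\|=O_P(1)$.* This follows from (5), since $2ip<1$.

(b) *If $v$ is monic of class $i\le m-1$, then $1/\|v\|=O_P(1)$.* For $i=0$ this is the law of large numbers. For $i\ge1$ take $J=\lceil\epsilon n\rceil$. With probability tending to one,
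$$\|P_J\hat K^i\zeta\|^2\ge c\,\epsilon^{1-p(2i-1)}.$$
By (5), each of the other words has $\mathbb E\|P_JB\zeta\|^2\le C\epsilon^{1-p(2i-2)}$, which is smaller by a factor of order $\epsilon^p$. For small fixed $\epsilon$ the leading term therefore dominates with probability as close to one as we wish.

We prove by induction, for $k\le m-2$, that $x_k$ can be scaled to be monic of class $k$, and that every $O_P(1)$ vector in $V_k$ has class $k$. This is clear for $k=0$. Assume it for $k$. By (a) and (b), $1/\hat\lambda_k=O_P(1)$. Hence
$$y=-t_k/\hat\lambda_k=\hat Kx_k-\hat\lambda_k^{-1}T_hx_k$$
is monic of class $k+1$. By (a) and (b) again, $\|x_k\|/\|t_k\|=O_P(1)$. This proves (2) for this $k$. By Lemma 2.1 we may write
$$x_{k+1}=y+w,\qquad w\in W_k,\qquad\|w\|=O_P(\|y\|).$$
If $k+1\le m-2$, then $\|y\|$ and $1/\|y\|$ are both $O_P(1)$. Since $V_{k+1}=W_k\oplus\operatorname{span}(y)$ is an orthogonal sum, the induction continues.

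For $k=m-2$, (5) gives $\|y\|^2=O_P(\log n)$. Thus $x_{m-1}=\hat K^{m-1}\zeta+\sqrt{\log n}\,z$, where $z$ is an $O_P(1)$ combination of words of degree at most $m-2$ applied to $\zeta$. Multiply $x_{m-1}$ by $n^{1/2-p(m-3/2)}$. Then
$$\|K_hx_{m-1}-K_h^{m-1/2}\xi\|^2=O_P\big(n^{1-p(2m-1)}\sigma(2m-2,n)\log n\big)=O_P\big((n^{1-p(2m-1)}+n^{-p})\log^2n\big).$$
With (1), this proves (4).

**Step $m$.** By passing to subsequences we may assume that (4) holds almost surely. The rest of the proof is deterministic.

Write $x=x^h_{m-1}$ and $v=x/\|x\|$. We have $\|x\|\to\infty$, since a weak limit point of $x$ would put $g$ in $\operatorname{Ran}K$. Hence $K_hv\to0$. Since $K$ is injective, $v\to0$ weakly. It follows that
$$\lambda^h_{m-1}\ge\frac{a}{(K_hv,v)}\to\infty,\qquad\frac{\|x\|}{\lambda^h_{m-1}}\le\frac{(K_hx,v)}a\to0 .$$
Therefore
$$y^h:=-t^h_{m-1}/\lambda^h_{m-1}=K_hx-T_hx/\lambda_{m-1}^h\to g .$$
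In particular $\|t^h_{m-1}\|/\|x\|\to\infty$, which completes (2).

Every $w\in W^h_{m-1}$ satisfies $(K_hw,w)\le b\|w\|^2/\lambda^h_{m-1}$. Thus
$$w^h\to0\text{ weakly and }K_hw^h\to0\qquad\text{for all bounded }w^h\in W^h_{m-1}.\tag{6}$$

**The later steps.** We show by induction on $j$ that the unit iterates satisfy $\pm x^h_{m+j}\to x_j$. This implies (3).

We can write $V^h_{m+j}=G^h+F^h$, where $G^h\subset W^h_{m-1}$ and $F^h$ has a basis converging to a basis of $V_j$. For $j=0$ that basis is $y^h$. For $j\ge1$ it consists of $t^h_{m+j-1}$ and the retained iterates of index at least $m$. Their limits are independent by Lemma 2.1. In particular, $\limsup\lambda^h_{m+j}\le\lambda_j$.

Decompose $x^h_{m+j}=w^h+f^h$ accordingly. By (6), $G^h$ and $F^h$ are asymptotically orthogonal, so both parts are bounded. Along a subsequence $f^h\to f\in V_j$. Then $(T_hf^h,w^h)\to0$ by consistency and (6). The definition of $\lambda^h_{m+j}$ now gives
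$$(Tf,f)-\lambda_j(Kf,f)+a\limsup\|w^h\|^2\le0 .$$
Since $\lambda_j$ is the minimum of $\lambda$ on $V_j$, we get $w^h\to0$ and $f=\pm x_j$. □

**Corollary 2.1.** *In the setting of Theorem 2.1, let $N^h(\tau)$ and $N(\tau)$ be the first indices with $\rho^h_k<\tau$ and $\rho_j<\tau$.*

1. *$N(\tau)<\infty$, and $\mathbb P\{N^h(\tau)=m+N(\tau)\}\to1$ for all but countably many $\tau>0$.*
2. *There is $q>0$ such that for each $\epsilon>0$ some $k$ satisfies $\liminf_{h\to0}\mathbb P\{\lambda_k^h<\mu_1+\epsilon\}\ge q$.*

*Proof.* Part 1 follows from Lemma 2.1, (2), and (3) whenever $\tau$ is not an atom of any $\rho_j$. The law of $g$ has full support. So with some probability $2q>0$, $\lambda(g)$ is below every eigenvalue other than $\mu_1$. On that event $\lambda_j\to\mu_1$ by Lemma 2.1. Apply (3) at the first $j$ with $\lambda_j<\mu_1+\epsilon$. □

### 2.1. Residual Norms Are Different from Ritz Values

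**Theorem 2.2.** *Let Assumption 2.1 hold and start Algorithm 1 from $\xi^h$.*

1. *For every $\ell$, $\|r_m^h\|/\|r_0^h\|=O_P(n^{-p/2})$.*
2. *If $M^h=A^h$ and $\ell=\infty$, then $\|r_k^h\|\to\infty$ in probability for every fixed $k$.*

By part 1, on fine meshes the relative residual test returns, with probability tending to one, a value no smaller than $\lambda_m^h$. The limit $\lambda(g)$ of $\lambda_m^h$ exceeds $\mu_1$ and does not depend on the tolerance.

*Proof.* For small $\epsilon$, the eigenvalues $\mu_j^h$ with $j\le\epsilon n$ and those with $j\ge n/2$ are separated by $cn^p$. With probability tending to one, each group carries a fixed fraction of $\|\xi^h\|^2$, and then $\|r_0^h\|\ge cn^p$. On the other hand, $\|r_m^h\|\le Cn^{p/2}\rho_m^h$. This proves part 1.

In part 2 the case $k<m$ follows from (2). Let $k=m+j$. Since $T=I$, the search spaces are Krylov spaces of $K$. Scale so that $(Kx_j,x_j)=1$. Then $t_j=\chi(K)g$ for a nonzero polynomial $\chi$ of degree at most $j+1$. Almost surely all $\xi_i\ne0$, so no $t_j$ vanishes. The orthogonality $t_j\perp V_j$ reads
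$$\sum_i\xi_i^2\kappa_i^{2m-2+s}\chi(\kappa_i)=0,\qquad1\le s\le j+1.\tag{7}$$
If $\chi(0)=0$, or if (7) also holds for $s=0$, then $\sum\xi_i^2\kappa_i^{2m-2}\chi(\kappa_i)^2=0$. This is impossible.

Pass to almost surely convergent subsequences, and suppose that $r^h_k$ has a weak limit point $r$. Then $K^{1/2}r=t_j$, so $r$ has coordinates $\xi_i\kappa_i^{m-1}\chi(\kappa_i)$. Since $\chi(0)\neq0$, square summability forces $p(2m-2)>1$, outside a null set. By (1), we may then also assume $K_h^{m-1}\xi\to K^{m-1}\xi$. The vector $K_h^{m-1}\xi$ lies in the search space of Algorithm 1, so it is orthogonal to $r_k^h$. In the limit this is (7) for $s=0$, a contradiction. □

### 2.2. Convergence to the Smallest Eigenvalue

Let $\ell=0$. We will show that the infinite dimensional iteration from $g$ almost surely finds $\mu_1$. The difficulties are that the iteration map is not differentiable at eigenvectors in general, and that $T$ may have continuous spectrum.

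Put $S_\lambda=T-\lambda K$. On the connected open set $\Omega=\{x\ne0:t(x)\neq0\}$, write the next iterate as
$$x'=\Phi(x)=Ex-t=(E-S_\lambda)x,$$
with a scalar $E=E(x)$. Put $t'=t(x')$ and $\delta=\lambda-\lambda(x')>0$. The conditions $(t',x)=(t',t)=0$ are
$$(t,t)=\delta(Kx',x),\qquad(S_\lambda t,t)-E(t,t)=\delta(Kx',t).\tag{8}$$
Eliminating $\delta$ gives
$$E^2-\omega E+\frac{\omega(Kx,t)-(Kt,t)}{(Kx,x)}=0,\qquad\omega=\frac{(S_\lambda t,t)}{(t,t)}.\tag{9}$$
This quadratic is negative at $(Kx,t)/(Kx,x)$, and $E$ exceeds that number by (8). So $E$ is the larger of two distinct roots, and it is analytic on $\Omega$. Where $E\ne0$ we use the scaling $\phi(x)=x-t/E$.

Let $\mu>\mu_1$ be an eigenvalue, $S=S_\mu$, and $Z=\ker S$. The operator $S$ is a compact perturbation of $T$. Hence $Z$ is finite dimensional and $S$ is invertible on $Z^\perp$. Since $\mu>\mu_1$, there is a unit vector $w$ with $Sw=-\nu w$, $\nu>0$. Off $Z$ we use the coordinates
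$$x=z+\varepsilon S^{-1}v,\qquad z\in Z,\quad\varepsilon>0,\quad v\in Z^\perp,\quad\|v\|=1.$$
Put $\alpha(v)=(Sv,v)$ and $\beta(v)=\|(\alpha(v)-S)v\|$. Let $O_L(\varepsilon^i)$ denote $\varepsilon^i$ times a bounded Lipschitz function of $(z,\varepsilon,v)$. For $z$ in a compact subset of $Z\setminus\{0\}$ and small $\varepsilon$,
$$\lambda=\mu+\varepsilon^2\frac{(S^{-1}v,v)}{(Kx,x)},\qquad t=\varepsilon v+O_L(\varepsilon^2).\tag{10}$$
If also $\alpha(v)\ge c>0$, then (9) gives
$$E=\alpha(v)+O_L(\varepsilon),\qquad\phi(x)=x-\varepsilon v/\alpha(v)+O_L(\varepsilon^2).\tag{11}$$

Call $\Sigma\subset H$ *thin* if for each $x\in\Sigma$ some vector $e$ is not a limit of quotients $(x_i-x)/s_i$ with $x_i\in\Sigma$ and $s_i\downarrow0$. The set of such $e$ is open. "Null" refers to the law of $g$.

**Lemma 2.2.**

1. *Thin sets are null.*
2. *If $\Sigma$ is thin and $\Psi$ has a derivative with dense range at each point of a set $O$, then $O\cap\Psi^{-1}(\Sigma)$ is thin.*
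3. *The zero set of a nonzero analytic function on a connected open set is a countable union of thin sets.*

*Proof.* Let $\mathcal E$ be a countable dense set of finite combinations of eigenvectors of $K$. Translations in the span of $\mathcal E$ preserve null sets. By Fubini's theorem, a Borel set is therefore null if it has Lebesgue measure zero in every translate of one finite dimensional space spanned by vectors of $\mathcal E$.

A thin set $\Sigma$ is the union over $e\in\mathcal E$ and $N\in\mathbb N$ of the sets
$$\{x\in\Sigma:\ x+se'\notin\Sigma\text{ whenever }0<s<1/N,\ \|e'-e\|<1/N\}.$$
The closure of such a set meets each line $x+\mathbb Re$ in parameters at least $1/N$ apart. This proves part 1. Part 2 is the chain rule. In part 3, each zero lies in the regular part of the zero set of some iterated derivative along vectors of $\mathcal E$. □

**Lemma 2.3.** *There is a countable family of thin sets such that every infinite orbit $x_{k+1}=\phi(x_k)$ with $\lambda_k\not\to\mu_1$ meets one of them.*

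*Proof.* By Lemma 2.1 we may fix the limit $\mu>\mu_1$. First scale the iterates to unit norm. Then $\varepsilon_k\to0$, and Lemma 2.1 and (10) give, for large $k$,
$$c\|t_k\|^2\le\delta_k\le\lambda_k-\mu\le C\|t_k\|^2 .$$
So $\lambda_k-\mu$ and $\varepsilon_k$ decay geometrically. By (8), $E_k$ is bounded below by a positive constant, and by (9) so is $\alpha_k=\alpha(v_k)$. The constants depend only on $\mu$. In the scaling of $\phi$, the orbit therefore converges to some $z_*\in Z\setminus\{0\}$.

Applying $S$ to (11) gives, with $\beta_k=\beta(v_k)$,
$$\varepsilon_{k+1}/\varepsilon_k=\beta_k/\alpha_k+O(\varepsilon_k),\qquad\beta_kv_{k+1}=(\alpha_k-S)v_k+O(\varepsilon_k).\tag{12}$$
Hence $\beta_k(v_k,v_{k+1})=O(\varepsilon_k)$. By the symmetry of $S$, $\beta_k^2=\beta_k\beta_{k+1}(v_k,v_{k+2})+O(\varepsilon_k)$, and so
$$\|\beta_{k+1}v_{k+2}-\beta_kv_k\|^2=\beta_{k+1}^2-\beta_k^2+O(\varepsilon_k).\tag{13}$$
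Thus $\beta_k$ has a limit $\beta$.

In each of the two cases below, the orbit has finite dimensional limit data. We attach to these data a radius $\eta$ and a thin set $\Sigma$. Every orbit of the same case whose data lie within $\eta/2$ eventually enters $\Sigma$. Countably many such balls cover all data, so this proves the lemma. We write $\Delta$ for differences between two orbits starting in $\Sigma$. Constants do not depend on $\eta$.

**Case $\beta=0$.** The limit datum is $z_*$. Let $\Sigma$ consist of the points whose orbits satisfy $\varepsilon_0\le\eta$ and, for all $k$,
$$\|z_k-z_*\|<\eta,\qquad\alpha_k\ge c,\qquad\varepsilon_{k+1}\le\eta\varepsilon_k .$$
By (11), $y_k=(x_k,w)$ satisfies $y_{k+1}=(1+\nu/\alpha_k)y_k+O_L(\varepsilon_k^2)$. Since $y_k\to0$, we get $|y_k|\le C\varepsilon_k^2$.

For the $\varepsilon$ of either orbit we have $|\Delta\varepsilon|+\varepsilon\|\Delta v\|\le C\|\Delta x\|$. Hence
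$$\|\Delta x_{k+1}\|\le C\|\Delta x_k\|,\qquad|\Delta y_k|\le|\Delta y_{k+1}|+C\eta^{k+1}\|\Delta x_k\|.$$
Summing gives $|\Delta y_0|\le\frac12\|\Delta x_0\|$ for small $\eta$. So $\Sigma$ is thin, with $e=w$.

**Case $\beta>0$.** By (13), $\sum\|v_{k+2}-v_k\|^2<\infty$. Evaluating $(Sv_k,v_{k+2})$ in two ways with (12) gives
$$(\alpha_{k+2}-\alpha_k)(v_k,v_{k+2})=\beta_{k+2}(v_k-v_{k+2},\,v_{k+3}-v_{k+1})+O(\varepsilon_k).$$
The right side is summable, so $\alpha_{2k}\to\alpha$ and $\alpha_{2k+1}\to\alpha'$ for some $\alpha,\alpha'>0$. The limit data are $(z_*,\alpha,\alpha',\beta)$. Geometric decay gives $r:=\beta^2/(\alpha\alpha')=\lim\varepsilon_{k+2}/\varepsilon_k<1$. Put
$$Q(s)=(\alpha-s)(\alpha'-s)/\beta^2,\qquad\Gamma=\|Q(S)|_{Z^\perp}\|\ge Q(-\nu)>1.$$

Let $\Sigma$ consist of the points whose orbits keep all of
$$\|z_k-z_*\|,\quad\varepsilon_k,\quad|\beta_k-\beta|,\quad|\alpha_{2k}-\alpha|,\quad|\alpha_{2k+1}-\alpha'|,\quad\|v_{k+2}-v_k\|$$
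below $\eta$. Let $f(v)=(\alpha(v)-S)v/\beta(v)$. At the even points of these orbits, $\phi^2$ has the form
$$(z,\varepsilon,v)\mapsto\big(z+O_L(\varepsilon^2),\ r_v\varepsilon+O_L(\varepsilon^2),\ Q_v(S)v+O_L(\varepsilon)\big).\tag{14}$$
Here $Q_v(S)v=f(f(v))$. The number $r_v$ and the quadratic $Q_v$ are Lipschitz in $v$ and within $O(\eta)$ of $r$ and $Q$.

We claim that at these points
$$\|\Delta(f\circ f)(v)\|\le(\Gamma+O(\sqrt\eta))\|\Delta v\|.\tag{15}$$
If $\|\Delta v\|\ge\sqrt\eta$, this holds because $f\circ f$ moves each point by $O(\eta)$. Otherwise we differentiate along the short great circle arc between the points. For $v$ on the arc and $v'=f(v)$,
$$Sv=\alpha v-\beta v'+O(\sqrt\eta),\qquad Sv'=\alpha'v'-\beta v+O(\sqrt\eta).$$
For $y\perp v$, the vector $Df(v)y$ is the component orthogonal to $v'$ of
$$[(\alpha(v)-S)y+2(Sv,y)v]/\beta(v).$$
Up to $O(\sqrt\eta)$, therefore, $Df(v)$ sends $v'$ to $-v$, preserves $\{v,v'\}^\perp$, and acts there as $(\alpha-S)/\beta$. To the same accuracy, $D(f\circ f)(v)$ fixes $v'$ and acts as $Q(S)$ on $\{v,v'\}^\perp$. This proves (15).

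Choose $r<r_+<1<\Gamma_-<\Gamma<\Gamma_+$ with $r_+\Gamma_+<\Gamma_-$. From now on $k$ counts double steps and $\eta$ is small, so $\varepsilon_k\le\eta r_+^k$. Put
$$d_k=\|\Delta v_k\|+L|\Delta\varepsilon_k|+\|\Delta z_k\|,$$
with a large constant $L$. By (14) and (15),
$$|\Delta\varepsilon_{k+1}|\le r_+|\Delta\varepsilon_k|+C\eta r_+^kd_k,\qquad d_{k+1}\le\Gamma_+d_k .$$
Hence $|\Delta\varepsilon_k|\le r_+^k|\Delta\varepsilon_0|+C\eta(r_+\Gamma_+)^kd_0$.

Let $\Pi\ne0$ be the spectral projection of $S|_{Z^\perp}$ for the set $|Q|>(\Gamma_-+\Gamma)/2$. Then $\|\Pi v_{k+1}\|\ge\Gamma_-\|\Pi v_k\|-C\varepsilon_k$. Since $v_k$ is bounded, $\|\Pi v_k\|\le C\eta r_+^k$. Using this in (14),
$$\|\Pi\Delta v_{k+1}\|\ge\Gamma_-\|\Pi\Delta v_k\|-C\eta r_+^kd_k-C|\Delta\varepsilon_k|.$$
Divide by $\Gamma_-^{k+1}$ and sum to obtain
$$\|\Pi\Delta v_0\|\le C|\Delta\varepsilon_0|+C\eta d_0 .$$
Take a unit vector $y\in\operatorname{Ran}\Pi$, so that $(y,v_0)=O(\eta)$. The direction that fixes $z$ and $\varepsilon$ and moves $v_0$ along $y-(y,v_0)v_0$ violates the last inequality. So $\Sigma$ is thin. □

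**Lemma 2.4.** *Almost surely, for every $k$, $\phi^k$ is defined near $g$ and $D\phi^k(g)$ has dense range.*

*Proof.* Extend the inner product bilinearly to the complexification of $H$. Extend $\lambda,E,\delta,t'$ holomorphically to a connected neighborhood $\Omega_{\mathbb C}$ of $\Omega$ on which $(Kx,x)(t,t)\ne0$ and the roots of (9) are distinct. We have
$$D\Phi(x)e=(E-S_\lambda)e+dE(e)\,x+d\lambda(e)\,Kx.\tag{16}$$
By homogeneity, $D\phi$ is $D\Phi$ composed on the right with the invertible map $e\mapsto(e-x\,dE(e)/E)/E$.

**The complex derivative is invertible on a dense open set.** Fix $\mu>\mu_1$ and $z\in Z\setminus\{0\}$. Take $v=w\cos\vartheta+w_+\sin\vartheta$, where $w_+$ is a unit vector in the positive spectral subspace of $S$. Choose $\vartheta\in(0,\pi/2)$ so that $\alpha(v)>0$ and $(S^{-1}v,v)\ne0$. If the spectrum of $S$ is countable, require also that $\alpha(v)$ lie outside it. Let $x_\varepsilon=z+\varepsilon S^{-1}v$.

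By (10) and (11), the Jacobian of $(\lambda,E)$ with respect to $(\varepsilon,\vartheta)$ is nonzero at $x_\varepsilon$ for small $\varepsilon$. Hence $d\lambda$ and $dE$ are independent off a proper analytic set. For nonreal $E$, the operator $E-T+\lambda K$ is invertible except for a discrete set of $\lambda$. So $R=(E-S_\lambda)^{-1}$ exists on a dense open subset of $\Omega_{\mathbb C}$.

Where $R$ exists, $D\Phi$ has index zero. A vector $e$ in its kernel satisfies
$$e=-R\big(dE(e)x+d\lambda(e)Kx\big),\qquad(t',e)=0,\qquad(Kx,x)\,d\lambda(e)=2(t,e).$$
The second equation comes from differentiating $(t',x)=0$. So $D\Phi$ is invertible whenever
$$\Theta=(t',Rx)\big[(Kx,x)+2(t,RKx)\big]-2(t,Rx)(t',RKx)\ne0.$$
We show that $\Theta$ vanishes on no open set.

Suppose first that the essential spectrum of $T$ is finite. When $E$ lies outside it, $E-S_\lambda$ is Fredholm of index zero, and noninvertibility is locally the vanishing of a determinant. The domain of $R$ is thus obtained by removing proper complex analytic sets, and is connected. At $x_\varepsilon$ we have $t'=\varepsilon(\alpha(v)-S)v+O(\varepsilon^2)$. Using $ERx=x+Rt$ and $(t,x)=(t',x)=0$, we find
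$$\Theta(x_\varepsilon)=\varepsilon^2(Kz,z)/\alpha(v)+O(\varepsilon^3)\ne0.$$

Otherwise pick distinct $s_1,\dots,s_4$ in the essential spectrum. Pick real orthonormal vectors $e_i^N$, weakly null as $N\to\infty$, with $(T-s_i)e_i^N\to0$. Suppose that $\Theta$ vanishes near $x$. We may assume that $E(x)$ is nonreal and $(Kx,Kx)\ne0$. Evaluate $\Theta$ at $x+\sum\sqrt{q_i}\,e_i^N$, with $q\in\mathbb C^4$ small, and let $N\to\infty$. Note that $Ke_i^N\to0$.

In the limit, the added vectors contribute $\pi_j=\sum q_is_i^j$, for $j=1,2,3$, to $(Tx,x)$, $(t,t)$, and $(S_\lambda t,t)$, respectively. The limit of $(\lambda,\delta,E)$ is a holomorphic function of $(\pi_1,\pi_2,\pi_3)$. The definition of $\lambda$ and (8) give a holomorphic inverse. So $(\lambda,\delta,E)$ fills an open set.

The only other dependence of the limit of $\Theta$ on $q$ is the contribution $\sum q_is_i/(E-s_i)$ to $(t,Rx)$. This can be varied with $\pi_1,\pi_2,\pi_3$ fixed, because $s,s^2,s^3,s/(E-s)$ are linearly independent on four positive points. Its coefficient must vanish:
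$$\big((S_\lambda+\delta K)(E-S_\lambda)x,\ RKx\big)=0$$
on an open set of $(\lambda,\delta,E)$. The term without $\delta$ gives $(S_\lambda x,Kx)=0$ for an open set of $\lambda$. Hence $(Kx,Kx)=0$, a contradiction.

**The real derivative has dense range almost surely.** Assume the lemma for $\Psi=\phi^k$. By Lemma 2.2, almost surely $\Psi(g)$ is a point of $\Omega$ at which $E\ne0$ and $d\lambda,dE$ are independent. By separability, it suffices to show that $D\Phi(\Psi(g))$ has dense range almost everywhere near any such $g_*$ at which $D\Psi$ has dense range.

Choose $e_1,e_2\in\mathcal E$ along which $(\lambda,E)\circ\Psi$ has invertible Jacobian at $g_*$. Then $(g',\lambda,E)$ are analytic coordinates on a product neighborhood of $g_*$, where $g'$ is the component of $g$ orthogonal to $e_1,e_2$. They extend holomorphically. Put $(b_1,b_2)=(x,Kx)$ and $(l_1,l_2)=(\nabla E,\nabla\lambda)$, evaluated at $x=\Psi(g)$. Where $R$ exists, (16) is invertible exactly when
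$$\mathcal D=\det\big(I_2+[(b_i,Rl_j)]\big)\ne0.$$

By the first part, $\phi$ is locally biholomorphic on a dense open set. So it pulls dense open sets back to dense open sets, and $\mathcal D$ vanishes on no complex open set. For real $(g',\lambda)$ the operator $S_\lambda$ is self-adjoint, and $\mathcal D$ is holomorphic for $E$ in an upper half disc. For some $E_0$ in that half disc, $\mathcal D(\cdot,\cdot,E_0)$ is therefore not identically zero on the real points. By Lemma 2.2 we may discard the $g$ for which it vanishes.

Fix one of the remaining $(g',\lambda)$. Near a real $E_*$, the spectral theorem and the power series of $b_i,l_j$ give
$$(b_i,Rl_j)=\sum_{N\ge0}(E-E_*)^N\int\frac{d\varsigma_N(s)}{E-s},\qquad\|\varsigma_N\|\le C\varrho^{-N},$$
with complex measures $\varsigma_N$ and some $\varrho>0$. On $|s-E_*|\le\varrho/2$, replace $(E-E_*)^N$ by $(s-E_*)^N$. This shows that $(b_i,Rl_j)$ is the Cauchy transform of a finite measure plus a function holomorphic near $E_*$.

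We use two classical facts [Koosis, 1998]. Cauchy transforms of finite measures have finite nontangential limits almost everywhere. A nonzero holomorphic function cannot have nontangential limit zero on a set of positive length. So for almost every real $E$, the matrix in $\mathcal D$ has an invertible limit at $E+i0$, and $E$ is not an eigenvalue of $S_\lambda$.

At such an $E$, let $y$ be orthogonal to the range of (16), and put $c_j=(y,b_j)$. Then $(E-S_\lambda)y=-\sum c_jl_j$. With $R_\eta=(E+i\eta-S_\lambda)^{-1}$, we have $\eta R_\eta\to0$ strongly as $\eta\downarrow0$. Therefore $y=-\lim\sum c_jR_\eta l_j$, and
$$c_i+\lim_{\eta\downarrow0}\sum_j(b_i,R_\eta l_j)c_j=0 .$$
Evaluating $b_i,l_j$ at $E+i\eta$ instead of $E$ changes the entries by $O(\eta\|R_\eta b_i\|+\eta\|R_\eta l_j\|+\eta)\to0$. So $c_1=c_2=0$, and $y=0$.

The remaining exceptional set is Borel and has measure zero in each plane parallel to $e_1,e_2$. Hence it is null. A product of bounded operators with dense range has dense range, which completes the induction. □

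**Theorem 2.3.** *Let Assumption 2.1 hold and let $\ell=0$. Almost surely, the infinite dimensional iteration from $M^{-m}\xi$ has nonzero residuals and $\lambda_j\to\mu_1$. For all $\epsilon,\eta>0$ there is $k$, independent of $h$, such that the iteration from $\xi^h$ satisfies*
$$\mathbb P\{\lambda^h_k-\mu_1^h<\epsilon\}\ge1-\eta\quad\text{for all sufficiently small }h.\tag{17}$$
*If $\mu_1<\mu_2$, there is $\theta<1$, depending only on $a/b$ and $\mu_1/\mu_2$, with the following property. For each $\eta>0$ there is $k_0$ such that, for all sufficiently small $h$,*
$$\mathbb P\{\lambda^h_{k_0+j}-\mu_1^h\le(\mu_2^h-\mu_1^h)\theta^j\text{ for all }j\ge0\}\ge1-\eta.\tag{18}$$

*Proof.* By Lemmas 2.2 and 2.4, the orbit of $g$ is almost surely infinite and avoids the thin sets of Lemma 2.3. So $\lambda_j\to\mu_1$, and Theorem 2.1 gives (17).

For (18) we use the estimate of [Knyazev and Neymeyr, 2003]. If $\lambda<\mu_2^h$, the step $u\mapsto u-\frac2{a+b}(M^h)^{-1}r$ does not increase $\lambda$, and it multiplies $(\lambda-\mu_1^h)/(\mu_2^h-\lambda)$ by at most
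$$\Big(1-\frac{2a}{a+b}\Big(1-\frac{\mu_1^h}{\mu_2^h}\Big)\Big)^2 .$$
That step lies in our search space. Choose $k_0$ from (17) with $\epsilon=(\mu_2-\mu_1)/3$, and iterate the estimate. □

## 3. Examples

In both examples $p=2/d$. Thus $m=1$ for $d=1$, and $m=2$ for $2\le d\le5$.

### 3.1. Plane Wave Discretization

Let $H$ be real $L^2$ of a periodic cell in $\mathbb R^d$, and let $A=-\frac12\nabla^2+V$. The potential $V$ is a bounded self-adjoint operator, possibly nonlocal, shifted so that $V\ge I$. Let $M$ be a Fourier multiplier with an even symbol comparable to $1+|G|^2$. Let $\mathcal P_h$ project onto the trigonometric polynomials below an energy cutoff, and let $A^h,M^h$ be the compressions.

Then $K_h=\mathcal P_hK$ and $T_h=\mathcal P_hT\mathcal P_h$. Stability and consistency are immediate, and the Weyl law follows by counting lattice points. Independent $N(0,1)$ coefficients give exactly $\xi^h$. This is a single-vector model, with a fixed preconditioner, of the computation in § 3.3 of [Kelley et al., 2020]. In three dimensions, $u_2^h$ converges up to sign to $M^{-2}\xi/\|M^{-2}\xi\|$ for every such potential.

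### 3.2. Finite Elements with a Multilevel Preconditioner

Let $A=-\nabla\cdot\mathsf a\nabla$ with Dirichlet conditions on a bounded Lipschitz polyhedron in dimension $d\le3$. The coefficient $\mathsf a$ is symmetric, bounded, measurable, and uniformly elliptic. Let $\mathcal P_j$ be the $L^2$ projections onto nested piecewise linear spaces obtained by uniform refinement. On level $J$, take the Galerkin operator and the preconditioner of [Bramble et al., 1990],
$$K_h=\sum_{j=0}^J4^{-j}\mathcal P_j .$$

Stability is the uniform spectral equivalence of this preconditioner [Oswald, 1994]. On the range of $\mathcal P_j-\mathcal P_{j-1}$, $K_h$ is a scalar between $4^{-j}$ and $\frac434^{-j}$. Since $\operatorname{rank}\mathcal P_j\asymp2^{jd}$, the Weyl law holds. The series converges in norm to an injective $K$.

It remains to check that $T_h\to T$ strongly. The operators $B_h=A^{1/2}K_h^{1/2}$ are uniformly bounded. Their adjoints converge on the domain of $A^{1/2}$, and hence strongly, to $B^*$, where $B=A^{1/2}K^{1/2}$. The operators $B_hB_h^*$ increase with $J$, so they converge strongly to $BB^*$. Thus $B_hB^*y=B_hB_h^*y+o(1)\to BB^*y$. The range of $B^*$ is dense, so $B_h\to B$ strongly, and $T_h=B_h^*B_h\to T$ strongly.

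Theorem 2.3 therefore applies. The restarted algorithm needs no coarse grid approximation to the eigenvector in order to have a mesh-independent iteration count.

## 4. Conclusions

Under Assumption 2.1, the generalized Davidson algorithm turns white noise into the field $M^{-m}\xi$ in $m$ steps, and its Ritz values and preconditioned residual norms are mesh-independent from then on. With a restart at every step, it approximates the smallest eigenvalue in a mesh-independent number of iterations with probability arbitrarily close to one. Our proof gives no explicit dependence of that number on the failure probability. For $\ell\ge1$ we have not shown that the success probability tends to one, and we have not treated block iterations.
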